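# Consistent identification of continuous-time systems with unknown intersample behaviour under spread-out renewal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results in continuous-time system identification usually require the input to be known, or modelled, between its samples. This paper determines which renewal sampling schemes remove that requirement. We consider a stable, strictly proper, single-input single-output system of known order. Its input and output are measured in white noise, with independent sampling intervals whose common law is known and has an exponential moment. If this law is *spread out*, meaning that one of its convolution powers is not singular, then a closed-form instrumental variable estimator is strongly consistent and converges at the rate $N^{-1/2}$. The sampling can be arbitrarily slow and arbitrarily close to regular. The result holds for every persistently exciting quasi-stationary input, provided that the system poles avoid a discrete set. This set cannot be omitted in general, but it is empty for multisine, band-limited and autoregressive inputs. Conversely, for Gaussian inputs whose spectrum lies between two polynomially decaying bounds, no estimator attains the rate $N^{-1/2}$ locally uniformly unless the law is spread out.

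## 1 Introduction

A continuous-time (CT) system responds to its whole input signal, whereas an identification experiment often records only samples of it. The missing information is normally supplied by an assumption, such as a zero-order hold or a band limit, and a wrong assumption can cause large errors [13]. For the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) [19], generic consistency holds when the assumed hold is correct and is lost otherwise [11]. González, Rojas, Pan and Welsh [5] extended the method to known multisines and fast enough regular sampling. They found that its input regressors must be computed exactly, and they left guarantees for irregular sampling as an open problem.

Slow or irregular sampling has been analysed for multisine, periodic and exponential-polynomial inputs [4,10,20]. In these works the input lies in a known finite-dimensional space. Such knowledge is unavailable when the input comes from the environment or from another unknown system. The errors-in-variables literature treats inputs that are only measured [8]. The work closest to ours is the covariance matching method analysed in [16]. It needs no input model, but it estimates derivatives of covariance functions, and its analysis assumes a small sampling interval.

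Random sampling has long been known to suppress aliasing in spectral estimation [9,14]. It has also been used to fit parametric models of stationary and Markov processes [2,3,7]. These results do not settle the present problem, since the input has no parametric model. Moreover, when the samples have a minimum spacing, the input samples do not even determine the input spectrum.

We show that the system can nevertheless be recovered. For stable, strictly proper systems and independent, identically distributed sampling intervals with a known law and an exponential moment,

- we construct a non-iterative instrumental variable estimator that interpolates neither the input nor the output;
- we prove strong consistency and the rate $N^{-1/2}$ for every spread-out sampling law, under white measurement errors and the same excitation order as in [5], if the poles avoid an explicit discrete set;
- we find the exact rank of the limiting normal matrix when only input instruments are used, which extends the result to coloured output disturbances under one further condition on the input; and
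- we prove, for a class of Gaussian inputs, that spread-out sampling is necessary for a locally uniform rate $N^{-1/2}$, and that under lattice sampling the system is not identifiable.

The main step is an identifiability result (Lemma 4), which uses the covariances only on one arbitrarily short interval of lags and its mirror image.

Section 2 states the problem and Section 3 derives the estimator. Section 4 contains the two main theorems, Section 5 works out examples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Problem formulation

With $p$ denoting differentiation, consider the system
$$A^*(p)x(t)=B^*(p)u(t),\qquad t>0, \tag{1}$$
where
$$A^*(p)=a_n^*p^n+\dots+a_1^*p+1,\qquad B^*(p)=b_m^*p^m+\dots+b_0^*.$$
Derivatives are taken in the sense of distributions, so $u$ need not be smooth. The output $x$ is the response of $G^*=B^*/A^*$ to $u$, plus a free response due to the initial state.

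Let $t_1=0$, and let the intervals $h_k=t_{k+1}-t_k>0$ be independent with a common law $F$. The data are the instants $t_k$ and the measurements
$$u_k=u(t_k)+e_k^u,\qquad y_k=x(t_k)+e_k^y+v_k. \tag{2}$$
Here $\mathbf e_k=[e_k^u,e_k^y]^\top$ is white measurement noise, and $v_k$ is an optional coloured disturbance. Nothing else about $u$ is available. We wish to estimate
$$\boldsymbol\theta^*=[a_1^*,\dots,a_n^*,b_0^*,\dots,b_m^*]^\top\in\mathbb R^d,\qquad d=n+m+1.$$

**Definition 1.** The law $F$ is *spread out* if some convolution power $F^{*j}$ has a non-zero absolutely continuous component.

The uniform law on $[h,h+\epsilon]$ is spread out for all $h,\epsilon>0$. Regular sampling is not spread out, and neither is any law with countably many values.

The convolution of two bounded densities is continuous. Hence, if $F$ is spread out, there are an integer $J\ge1$ and a bounded open interval $I$ with $\inf I>0$ on which $F^{*J}$ dominates a positive multiple of Lebesgue measure. By the Radon–Nikodym theorem, there is then a bounded weight $\varpi\ge0$, vanishing outside $I$, such that
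$$\varpi(\tau)\,F^{*J}(\mathrm d\tau)=\mathbf 1_I(\tau)\,\mathrm d\tau. \tag{3}$$
Whenever $F$ is spread out, we fix such $J$, $I$ and $\varpi$, and we write $I_\pm=I\cup(-I)$. For a uniform law one can take $J=1$ and $\varpi$ constant on $I$.

## 3 An instrumental variable method without interpolation

For two signals $a$ and $z$, write
$$R_{az}(\tau)=\lim_{T\to\infty}\frac1T\int_0^Ta(t+\tau)z(t)\,\mathrm dt.$$
Correlating (1) with an instrument $z$ gives the relation behind covariance matching [16],
$$A^*(p)R_{xz}(\tau)=B^*(p)R_{uz}(\tau). \tag{4}$$
This equation is local in the lag $\tau$, so it can be tested against functions that vanish outside $I_\pm$. Integration by parts moves the derivatives onto those functions, as in the modulating function method [15]. The remaining integrals can be estimated because the lags
$$\tau_k=t_{k+J}-t_k$$
are random and satisfy (3). We use both earlier and later samples as instruments. Moment conditions in both time directions also appear, for Markov processes, in [6].

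Let $w\in C^\infty(\mathbb R)$ be positive on $I_\pm$ and zero elsewhere. For $\boldsymbol\gamma\in\mathbb R^d$, define
$$\boldsymbol\psi(\tau)=w(\tau)[e^{\gamma_1\tau},\dots,e^{\gamma_d\tau}]^\top,\qquad \boldsymbol\psi_j=(-p)^j\boldsymbol\psi.$$
The instrument is either $\mathbf z_k=[u_k,y_k]^\top$ or $\mathbf z_k=u_k$. For $a\in\{u,y\}$, put
$$\mathbf s_j[a]=\frac1N\sum_{k=1}^N\varpi(\tau_k)\Big(a_{k+J}\,\mathbf z_k\otimes\boldsymbol\psi_j(\tau_k)+a_k\,\mathbf z_{k+J}\otimes\boldsymbol\psi_j(-\tau_k)\Big). \tag{5}$$
With $\dagger$ denoting the pseudoinverse, the estimator is
$$\hat{\boldsymbol\theta}_N=\mathbf M_N^\dagger\,\mathbf s_0[y],\qquad
\mathbf M_N=\big[-\mathbf s_1[y],\dots,-\mathbf s_n[y],\ \mathbf s_0[u],\dots,\mathbf s_m[u]\big]. \tag{6}$$

**Algorithm 1.**

1. Input: $\{t_k,u_k,y_k\}_{k=1}^{N+J}$, the orders $(n,m)$, and $I$, $\varpi$, $w$.
2. Draw $\boldsymbol\gamma$ once from a density on $\mathbb R^d$, independently of the data.
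3. Accumulate the sums (5) in one pass through the data.
4. Output: $\hat{\boldsymbol\theta}_N$ in (6).

## 4 Consistency analysis

### 4.1 Spread-out sampling is sufficient

We work under the following assumptions.

- **(A1)** The polynomial $A^*$ has degree $n$, has all its zeros in the open left half-plane, and is coprime with $B^*$. Moreover, $\deg B^*\le m<n$.
- **(A2)** The input is quasi-stationary in the following sense. It is a measurable signal, deterministic or random, with $\sup_t\mathbb E\{u(t)^4\}<\infty$. For each $\tau\ge0$, the limit $R(\tau):=R_{uu}(\tau)$ exists almost surely, and $R$ is deterministic and continuous. The initial state has finite fourth moments.
- **(A3)** The law $F$ is known, and $\mathbb E\{e^{ch_1}\}<\infty$ for some $c>0$.
- **(A4)** The three collections $(u,\text{initial state})$, $\{\mathbf e_k\}$ and $\{(t_k,v_k)\}$ are mutually independent. The vectors $\mathbf e_k$ are independent, with zero mean and bounded variances. With $\mathbf t=\{t_k\}$,
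$$\sup_k\sum_l\mathbb E\big|\mathbb E\{v_kv_l\mid\mathbf t\}\big|<\infty.$$
- **(A5)** Extend $R$ evenly and write $R(\tau)=\int e^{i\omega\tau}\mu(\mathrm d\omega)$. The support of $\mu$ has at least $n+m+1$ points.

Assumption (A5) is the usual persistence of excitation condition. Assumption (A4) allows the two entries of $\mathbf e_k$ to be correlated. It covers two standard kinds of zero-mean disturbance that are independent of the sampling: stationary sequences with summable covariances, and sampled stationary CT processes with exponentially decaying covariances.

Two objects associated with the input enter the result. First, the real polynomials $P$ such that $P(p)R=0$ on $I_\pm$ form an ideal. If this ideal is zero, set $q=\infty$. Otherwise, let $\Lambda$ be its monic generator, and set
$$q=\deg\Lambda,\qquad W=\Lambda(p)R.$$
Second, let $\chi$ be a smooth function that equals one to the left of a compact subinterval of $I$ and zero to its right. If $q<\infty$ and $W\ne0$, define
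$$\widehat W(s)=\langle W,\chi(\tau)e^{-s\tau}\rangle,\qquad
\mathcal Z=\{s:\operatorname{Re}s<0,\ \widehat W(s)=0\}. \tag{7}$$
Since $W$ vanishes on $I$, the choice of $\chi$ is immaterial. In all other cases, set $\mathcal Z=\emptyset$. The set $\mathcal Z$ depends only on $R$ and $I$, and by Lemma 4 it is a discrete subset of the open left half-plane.

**Theorem 1.** *Suppose that (A1)–(A5) hold, that $F$ is spread out, and that no zero of $A^*$ lies in $\mathcal Z$. Consider either of the cases*

*(a) $\mathbf z_k=[u_k,y_k]^\top$ and $v_k\equiv0$;*

*(b) $\mathbf z_k=u_k$.*

*For Lebesgue-almost every $\boldsymbol\gamma$, the following hold.*

1. *The matrix $\mathbf M_N$ converges almost surely to a deterministic matrix $\mathbf M$, and $\mathbb E\|\mathbf s_0[y]-\mathbf M_N\boldsymbol\theta^*\|^2=O(1/N)$.*
2. *The rank of $\mathbf M$ is $n+m+1$ in case (a), and $n+\min(q,m+1)$ in case (b).*
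3. *In case (a), and in case (b) when $q>m$, the estimate $\hat{\boldsymbol\theta}_N$ converges almost surely to $\boldsymbol\theta^*$, and $\sqrt N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta^*)$ is bounded in probability.*

**Proof.** *Statement 1.* Call a random sequence *negligible* if its mean square is $O(1/N)$ and it tends to zero almost surely.

Substitute (2) into (5). The terms that contain measurement noise but not $v$ form finitely many sums. The summands of each have bounded mean square and are orthogonal for different $k$. These sums are negligible by Lemma 1.

In case (b) there are also sums of the form $N^{-1}\sum_k\mathbf c_kv_k$ and $N^{-1}\sum_k\mathbf c_kv_{k+J}$. Given $\mathbf t$, the sequence $\{\mathbf c_k\}$ is independent of $\{v_k\}$ and has uniformly bounded second moments. Hence
$$\mathbb E\Big\|\sum_{k\le N}\mathbf c_kv_k\Big\|^2\le C\sum_{k,l\le N}\mathbb E\big|\mathbb E\{v_kv_l\mid\mathbf t\}\big|=O(N),$$
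and likewise with $v_{k+J}$. These sums are therefore negligible too.

Let $a(t)$ and $\mathbf z(t)$ be the noise-free signals underlying $a_k$ and $\mathbf z_k$, and define
$$\mathbf K(t,\tau)=a(t+\tau)\,\mathbf z(t)\otimes\boldsymbol\psi_j(\tau)+a(t)\,\mathbf z(t+\tau)\otimes\boldsymbol\psi_j(-\tau).$$
By stability, $x$ has bounded fourth moments, so $\mathbf K$ has bounded mean square. Put $\lambda=1/\mathbb E\{h_1\}$ and $T_N=t_{N+1}$. Lemma 2 gives
$$\mathbf s_j[a]=\frac\lambda N\int_0^{T_N}\!\!\int_I\mathbf K(t,\tau)\,\mathrm d\tau\,\mathrm dt+\text{a negligible term}. \tag{8}$$
Since $\lambda T_N/N\to1$ almost surely, Lemma 3 yields
$$\mathbf s_j[a]\to\int_{\mathbb R}R_{a\mathbf z}(\tau)\otimes\boldsymbol\psi_j(\tau)\,\mathrm d\tau\qquad\text{almost surely}. \tag{9}$$
This proves the convergence of $\mathbf M_N$.

Now let $\boldsymbol\psi_A=A^*(-p)\boldsymbol\psi$ and $\boldsymbol\psi_B=B^*(-p)\boldsymbol\psi$. By (8), up to a negligible term, $\mathbf s_0[y]-\mathbf M_N\boldsymbol\theta^*$ equals
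$$\frac\lambda N\iint_{0\le\min(s,t)\le T_N}\mathbf z(s)\otimes\big[x(t)\boldsymbol\psi_A(t-s)-u(t)\boldsymbol\psi_B(t-s)\big]\,\mathrm dt\,\mathrm ds. \tag{10}$$
Let $H=\sup I$. For $H<s\le T_N$, the integral in $t$ covers the whole support of $\boldsymbol\psi(\cdot-s)$, which lies in $(0,\infty)$. That integral is zero by (1). Only $s\in[0,H]\cup[T_N,T_N+H]$ can therefore contribute. Since $T_N$ is independent of the signals, (10) has mean square $O(N^{-2})$. This proves Statement 1.

*Statement 2.* For $\boldsymbol\vartheta=[\alpha_1,\dots,\alpha_n,\beta_0,\dots,\beta_m]^\top$, define
$$A_\vartheta(s)=\sum_{j=1}^n\alpha_js^j,\qquad B_\vartheta(s)=\sum_{j=0}^m\beta_js^j,\qquad \Delta=B_\vartheta A^*-A_\vartheta B^*.$$
If $\Delta=0$, then $A^*$ divides $A_\vartheta$ by coprimeness. Since $A_\vartheta(0)=0$ and $A^*(0)=1$, this forces $\boldsymbol\vartheta=\mathbf 0$. Thus $\boldsymbol\vartheta\mapsto\Delta$ is a linear bijection onto the real polynomials of degree at most $n+m$.

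Introduce
$$r(\tau)=\int\frac{e^{i\omega\tau}}{|A^*(i\omega)|^2}\,\mu(\mathrm d\omega),\qquad\rho=A^*(-p)r.$$
The function $r$ is even, and $A^*(p)\rho=R$. By Lemma 3, the distribution $\mathbf T_\vartheta:=B_\vartheta(p)R_{u\mathbf z}-A_\vartheta(p)R_{x\mathbf z}$ is
$$\mathbf T_\vartheta=\begin{bmatrix}\Delta(p)A^*(-p)r\\ \Delta(p)B^*(-p)r\end{bmatrix}\ \text{ in case (a)},\qquad
\mathbf T_\vartheta=\Delta(p)\rho\ \text{ in case (b)}.$$
By (9), the entries of $\mathbf M\boldsymbol\vartheta$ are those of $\langle\mathbf T_\vartheta,we^{\gamma_l\tau}\rangle$, $l=1,\dots,d$.

Let $\mathcal K=\{\boldsymbol\vartheta:\mathbf T_\vartheta=\mathbf 0\text{ on }I_\pm\}$. We claim that $\ker\mathbf M=\mathcal K$ for almost every $\boldsymbol\gamma$. All derivatives of $w$ vanish outside $I_\pm$, so $\mathcal K\subseteq\ker\mathbf M$. If $\boldsymbol\vartheta\notin\mathcal K$, then $w\mathbf T_\vartheta$ is non-zero and compactly supported, so $\gamma\mapsto\langle\mathbf T_\vartheta,we^{\gamma\tau}\rangle$ is a non-zero entire function. Suppose that the rows associated with $\gamma_1,\dots,\gamma_{l-1}$ have a common kernel larger than $\mathcal K$. Then all but countably many values of $\gamma_l$ reduce its dimension. The claim follows after $d$ steps by Fubini's theorem. (A related rank argument with random lags is used in [12].)

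It remains to compute $\mathcal K$. In case (b), Lemma 4 shows that $\mathcal K=\{\mathbf 0\}$ if $q=\infty$. If $q<\infty$, it shows that $\mathcal K$ corresponds to the multiples of $A^*\Lambda$ of degree at most $n+m$. Hence $\dim\mathcal K=\max(0,m+1-q)$, which gives the stated rank.

In case (a), let $\boldsymbol\vartheta\in\mathcal K$. The polynomials $A^*(-s)$ and $B^*(-s)$ are coprime, so Bézout's identity gives $\Delta(p)r=0$ on $I_\pm$. As $r$ is even and $I_\pm$ is symmetric, also $\Delta(-p)r=0$ on $I_\pm$. Applying $A^*(-p)$, we get
$$\Delta(p)\rho=\Delta(-p)\rho=0\quad\text{on }I_\pm.$$
By Lemma 4, $A^*(s)$ divides both $\Delta(s)$ and $\Delta(-s)$. Stability makes $A^*(s)$ and $A^*(-s)$ coprime, so their product divides $\Delta$. This product has degree $2n>n+m$. Therefore $\Delta=0$, and $\mathcal K=\{\mathbf 0\}$.

*Statement 3.* In these cases $\mathbf M$ has full column rank. Almost surely, the same is true of $\mathbf M_N$ for all large $N$, and $\mathbf M_N^\dagger\to\mathbf M^\dagger$. For such $N$,
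$$\hat{\boldsymbol\theta}_N-\boldsymbol\theta^*=\mathbf M_N^\dagger\big(\mathbf s_0[y]-\mathbf M_N\boldsymbol\theta^*\big). \tag{11}$$
The last factor converges almost surely by (9). Its mean square is $O(1/N)$, so its limit is zero. Both conclusions follow. ∎

**Remark 1.** Theorem 1 places no bound on the sampling intervals relative to the system poles or to the input bandwidth. It also needs no mixing condition on the input, because the cancellation in (10) holds along each trajectory.

### 4.2 Spread-out sampling is necessary

The converse already holds for Gaussian signals. A *Gaussian experiment* $(\boldsymbol\theta,\Phi,\boldsymbol\Sigma)$ consists of a system satisfying (A1) in its stationary regime, a zero-mean stationary Gaussian input with $\mu(\mathrm d\omega)=\Phi(\omega)\mathrm d\omega$, independent errors $\mathbf e_k\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$, and $v_k\equiv0$. We call the even function $\Phi$ *regular* if, for some $c_1,c_2,\kappa>0$,
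$$c_1(1+\omega^2)^{-\kappa}\le\Phi(\omega)\le c_2(1+\omega^2)^{-1}. \tag{12}$$

Fix an experiment $(\boldsymbol\theta^*,\Phi^*,\boldsymbol\Sigma^*)$. Let $\mathcal E_\epsilon$ be the set of Gaussian experiments with
$$\|\boldsymbol\theta-\boldsymbol\theta^*\|\le\epsilon,\qquad|\Phi-\Phi^*|\le\epsilon\Phi^*,\qquad\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|\le\epsilon.$$
For an estimator $\tilde{\boldsymbol\theta}_N$ based on $\{t_k,u_k,y_k\}_{k=1}^N$, define
$$\mathcal R_N(\epsilon,L)=\sup_{\mathcal E_\epsilon}\mathbb P\big\{\sqrt N\|\tilde{\boldsymbol\theta}_N-\boldsymbol\theta\|>L\big\}.$$
We say that the system is *root-$N$ estimable* if $\lim_{L\to\infty}\limsup_N\mathcal R_N(\epsilon,L)=0$ for some estimator and some $\epsilon>0$.

**Theorem 2.** *Suppose that (A1) and (A3) hold and that $\Phi^*$ is regular.*

1. *If $F$ is spread out and no zero of $A^*$ lies in $\mathcal Z$, then the system is root-$N$ estimable.*
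2. *If $F$ is not spread out, then every estimator satisfies $\liminf_N\mathcal R_N(\epsilon,L)\ge1/2$ for all $\epsilon,L>0$.*
3. *If $F$ is supported on a lattice $h\mathbb Z$, then every $\mathcal E_\epsilon$ contains an experiment with $\boldsymbol\theta\ne\boldsymbol\theta^*$ whose data have exactly the same law as those of $(\boldsymbol\theta^*,\Phi^*,\boldsymbol\Sigma^*)$.*

**Proof.** *Statement 1.* A stationary Gaussian process with a spectral density is ergodic, so (A2) holds. Assumptions (A4) and (A5) are immediate. Use (6) in case (a), with $N-J$ pairs and a vector $\boldsymbol\gamma$ for which $\mathbf M$ has full column rank at the fixed experiment.

For small $\epsilon$, the smallest singular value of $\mathbf M$ is bounded away from zero on $\mathcal E_\epsilon$, by continuity. The mean-square bounds in the proof of Theorem 1 involve the experiment only through $\|\boldsymbol\theta\|$ and moment bounds. They are therefore uniform on $\mathcal E_\epsilon$.

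Given $T_N$, the main term in (8) has mean $\lambda T_N/N$ times the limit (9). The auto- and cross-covariances of $u$ and $x$ are uniformly bounded in $L^2(\mathbb R)$, by (12). The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality then bound the conditional variance of this term by $CT_N/N^2$. Hence $\mathbb E\|\mathbf M_N-\mathbf M\|^2=O(1/N)$ uniformly on $\mathcal E_\epsilon$. The statement follows from (11) and Chebyshev's inequality.

*Statement 2.* We hide a change in the time scale of the system by changing the input spectrum. Let $\boldsymbol\theta_c$ be the parameter vector of $G^*(cs)$. Then $\|\boldsymbol\theta_c-\boldsymbol\theta^*\|\ge a_1^*|c-1|$, where $a_1^*>0$ by stability. Define
$$\boldsymbol\Pi(s)=\begin{bmatrix}A^*(s)\\B^*(s)\end{bmatrix}\begin{bmatrix}A^*(-s)&B^*(-s)\end{bmatrix},\qquad
\boldsymbol\Gamma(\omega)=\frac{\boldsymbol\Pi(i\omega)}{|A^*(i\omega)|^2}.$$
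The rational matrices $\boldsymbol\Gamma$, $\omega\boldsymbol\Gamma'$ and $\omega^2\boldsymbol\Gamma''$ are bounded on $\mathbb R$. Under $(\boldsymbol\theta_c,\Phi)$, the covariance function of $[u,x]^\top$ is
$$\mathbf C_{c,\Phi}(\tau)=\int\boldsymbol\Gamma(c\omega)\Phi(\omega)e^{i\omega\tau}\,\mathrm d\omega. \tag{13}$$

Let $\nu=\sum_{j\ge1}F^{*j}$, and write $\|\mathbf f\|_\nu^2=\int\|\mathbf f\|_{\mathrm F}^2\,\mathrm d\nu$, with the Frobenius norm inside the integral. The measure $\nu$ is singular because $F$ is not spread out. Like every renewal measure, it has uniformly bounded mass on unit intervals. The Sobolev inequality on these intervals and Parseval's identity give
$$\|\mathbf f\|_\nu^2\le C\int(1+\omega^2)\|\hat{\mathbf f}(\omega)\|_{\mathrm F}^2\,\mathrm d\omega,\qquad\text{where }\ \mathbf f(\tau)=\int\hat{\mathbf f}(\omega)e^{i\omega\tau}\,\mathrm d\omega. \tag{14}$$

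Let $\mathcal V$ be the real span of the coefficient matrices of $\boldsymbol\Pi$. The derivative of $\mathbf C_{c,\Phi^*}$ at $c=1$ is
$$\mathbf D(\tau)=\int\omega\boldsymbol\Gamma'(\omega)\Phi^*(\omega)e^{i\omega\tau}\,\mathrm d\omega.$$
This matrix is real and lies in the complex span of $\mathcal V$, so it lies in $\mathcal V$. Also, $\|\mathbf D\|_\nu<\infty$ by (12) and (14). Given $\eta>0$, Lemma 5 therefore provides a real function $\phi\in C_c^\infty(0,\infty)$ with
$$\|\mathbf D+\boldsymbol\Pi(p)\phi\|_\nu\le\eta.$$

Extend $\phi$ evenly, and for small $\delta>0$ set
$$\Phi_\delta=\Phi^*+\delta|A^*(i\omega)|^2\hat\phi,\qquad
\mathbf E_\delta=\mathbf C_{1+\delta,\Phi_\delta}-\mathbf C_{1,\Phi^*},\qquad
\boldsymbol\Sigma_\delta=\boldsymbol\Sigma^*-\mathbf E_\delta(0).$$
The function $\hat\phi$ is real, even and rapidly decreasing, so $|\Phi_\delta-\Phi^*|\le C\delta\Phi^*$ by (12). Taylor's formula gives, uniformly in $\omega$,
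$$\hat{\mathbf E}_\delta=\delta\big[\omega\boldsymbol\Gamma'\Phi^*+\boldsymbol\Pi(i\omega)\hat\phi\big]+O(\delta^2)\Phi^*.$$
Thus $\mathbf E_\delta(0)=O(\delta)$, and $(\boldsymbol\theta_{1+\delta},\Phi_\delta,\boldsymbol\Sigma_\delta)\in\mathcal E_\epsilon$ for small $\delta$. By (14),
$$\|\mathbf E_\delta\|_\nu\le\delta\eta+O(\delta^2). \tag{15}$$

Given the sampling instants, the data of the fixed and the perturbed experiment are zero-mean Gaussian vectors. Let $\boldsymbol\Xi_0$ and $\boldsymbol\Xi_1$ be their covariance matrices, and let $\mathbf Q=\boldsymbol\Xi_1-\boldsymbol\Xi_0$. The diagonal blocks of $\mathbf Q$ are zero, and its other blocks are $\mathbf E_\delta(t_k-t_l)$. For small $\delta$, both covariance matrices dominate $\sigma\mathbf I$, with $\sigma=\lambda_{\min}(\boldsymbol\Sigma^*)/2$. The sum of the two conditional Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\big(\boldsymbol\Xi_0^{-1}\mathbf Q\,\boldsymbol\Xi_1^{-1}\mathbf Q\big)\le\frac{\|\mathbf Q\|_{\mathrm F}^2}{2\sigma^2}.$$
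Moreover,
$$\mathbb E\|\mathbf Q\|_{\mathrm F}^2=2\sum_{j=1}^{N-1}(N-j)\int\|\mathbf E_\delta\|_{\mathrm F}^2\,\mathrm dF^{*j}\le2N\|\mathbf E_\delta\|_\nu^2.$$
The instants have the same law in both experiments. Hence the divergence $\mathrm{KL}_N$ between the laws of the full data is at most $N\|\mathbf E_\delta\|_\nu^2/\sigma^2$.

We finish with the standard two-point argument [18]. Choose $\delta=3L/(a_1^*\sqrt N)$. By (15),
$$\limsup_N\mathrm{KL}_N\le\Big(\frac{3L\eta}{a_1^*\sigma}\Big)^2.$$
No estimate can be within $L/\sqrt N$ of both parameter vectors. Pinsker's inequality thus gives $\mathcal R_N(\epsilon,L)\ge\frac12\big(1-\sqrt{\mathrm{KL}_N/2}\big)$ for large $N$. Since $\eta$ is arbitrary, the statement follows.

*Statement 3.* Let $\Omega=2\pi/h$. For fixed $\boldsymbol\Sigma$, the law of the data is determined by the values of (13) on $h\mathbb Z$, and hence by
$$\mathbf S_{c,\Phi}(\omega)=\sum_{l\in\mathbb Z}\boldsymbol\Gamma\big(c(\omega+l\Omega)\big)\Phi(\omega+l\Omega),\qquad|\omega|<\Omega/2.$$
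Let $\mathcal W$ be the real span of $\{\boldsymbol\Gamma(\omega):\omega\in\mathbb R\}$. Since $\boldsymbol\Pi$ has degree $2n$, Lagrange interpolation shows that the values of $\boldsymbol\Gamma$ at any $2n+1$ distinct real points span $\mathcal W$. Consequently, the equation
$$\sum_{|l|\le n}\beta_l(\omega)\,\boldsymbol\Gamma\big(c(\omega+l\Omega)\big)=\mathbf S_{1,\Phi^*}(\omega)-\mathbf S_{c,\Phi^*}(\omega) \tag{16}$$
has a real solution. Take the solution of minimum norm.

The left side of (16) defines a surjection onto $\mathcal W$ that depends continuously on $(c,\omega)$ in the compact set $[1/2,2]\times[-\Omega/2,\Omega/2]$. Its pseudoinverse is therefore bounded. The right side is $O(|c-1|)$ uniformly in $\omega$, by (12), and so is $\beta_l(\omega)$. Conjugating (16) and using the uniqueness of the minimum-norm solution gives $\beta_{-l}(-\omega)=\beta_l(\omega)$.

Define $\Phi_c$ by adding $\beta_l(\omega)$ to $\Phi^*$ at the frequency $\omega+l\Omega$, for $|l|\le n$ and $|\omega|<\Omega/2$. Then $\Phi_c$ is even and $\mathbf S_{c,\Phi_c}=\mathbf S_{1,\Phi^*}$. As $\Phi^*$ is bounded away from zero on the modified band, $(\boldsymbol\theta_c,\Phi_c,\boldsymbol\Sigma^*)\in\mathcal E_\epsilon$ for all $c$ close to one. ∎

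**Corollary 1.** *Suppose that (A1) and (A3) hold. Let $\Phi^*(\omega)=|P(i\omega)/Q(i\omega)|^2$, where $P$ and $Q$ are coprime real polynomials with all their zeros in the open left half-plane, $\deg P<\deg Q$, and $P$ is coprime with $A^*$. Then the system is root-$N$ estimable if and only if $F$ is spread out.*

**Proof.** The spectrum is regular, so necessity is Statement 2 of Theorem 2. For sufficiency, note that $R$ is an exponential polynomial on each half-line. Its minimal annihilator is $Q(p)$ for $\tau>0$ and $Q(-p)$ for $\tau<0$. Thus, up to non-zero constants,
$$\Lambda(s)=Q(s)Q(-s),\qquad W=P(p)P(-p)\delta_0,\qquad\widehat W(s)=P(s)P(-s),$$
where $\delta_0$ is the unit mass at zero. Hence $\mathcal Z$ is the set of zeros of $P$, and Statement 1 of Theorem 2 applies. ∎

For autoregressive inputs $P$ is constant and $\mathcal Z=\emptyset$, so the equivalence holds for every system satisfying (A1).

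## 5 Examples

The examples below are analytical. In all of them the sampling intervals are uniform on $[h_{lb},h_{ub}]$ with $0<h_{lb}<h_{ub}$, as in the irregular sampling experiment of [5]. We take $J=1$ and $I=(h_{lb},h_{ub})$.

### 5.1 Multisine and band-limited inputs

Suppose that $\mu$ has bounded support and satisfies (A5). Then $R$ is entire, so $P(p)R=0$ on $I$ implies $P(p)R=0$ everywhere. It follows that $\mathcal Z=\emptyset$ and $q\ge n+m+1$. Statement 3 of Theorem 1 therefore holds for every system satisfying (A1), also with a coloured disturbance in case (b).

This includes the multisines of [5], which have an offset and at least $(n+m)/2$ sinusoids. Their frequencies, amplitudes and phases need not be known, and $h_{lb}$ may exceed all their periods.

### 5.2 An input whose samples are independent

Let $u$ take independent, equiprobable values $\pm1$ on consecutive intervals of an unknown length $T_c<h_{lb}$. The samples $u(t_k)$ are then independent, and their law does not depend on $T_c$. Here $R(\tau)=\max(0,1-|\tau|/T_c)$, so $\Lambda=1$, $q=0$ and
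$$\widehat W(s)=T_c\left(\frac{\sinh(sT_c/2)}{sT_c/2}\right)^2.$$
All zeros of this function are imaginary, so $\mathcal Z=\emptyset$. In case (a), every system satisfying (A1) is thus identified at the rate $N^{-1/2}$, although the input may switch arbitrarily many times between samples.

The mechanism is visible for $G^*(s)=b/(1+as)$. For $\tau\in I$ and some constant $C\neq0$,
$$R_{xu}(\tau)=Ce^{-\tau/a},\qquad R_{xx}(\tau)=\tfrac b2\,Ce^{-\tau/a}.$$
The decay across $I$ determines $a$, and the ratio of the two covariances determines $b$.

### 5.3 The exceptional set cannot be omitted

Let $\xi$ be a non-zero, zero-mean stationary Gaussian process whose covariance is smooth and supported in $[-h_{lb}/2,h_{lb}/2]$. Set $u=A^*(p)\xi$ and $x=B^*(p)\xi$. This input is persistently exciting of every order. Its function $\widehat W$ contains the factor $A^*(s)$, so the poles lie in $\mathcal Z$.

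The pairs $(u(t_k),x(t_k))$ are independent, identically distributed, and independent of the instants. For $0<c<2$, the signals $u(t/c)$ and $x(t/c)$ produce data with the same law, and they are related by $G^*(cs)$. No estimator can be consistent for all these systems.

## 6 Conclusions

For stable, strictly proper systems measured in white noise, spread-out renewal sampling can replace knowledge of the intersample behaviour. With a persistently exciting input and poles outside a discrete set, one linear system of equations gives a strongly consistent estimate with error of order $N^{-1/2}$, however slow the sampling is. For Gaussian inputs with a regular spectrum, no other renewal scheme satisfying (A3) allows this rate locally uniformly.

We do not claim that the estimator is efficient. Its error bound involves $n$ derivatives of the window $w$ and deteriorates as $I$ shrinks, so nearly regular sampling may require very long records. The analysis also assumes that the sampling instants are recorded exactly. The optimal choice of test functions, and the slower rates that may be attainable under laws that are neither spread out nor lattice, are not determined here.

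## 7 Appendix

Lemmas 1 and 2 are stated for scalars and are applied entrywise. Lemmas 1 and 3 are standard and are included for completeness.

**Lemma 1.** *If $\sup_k\mathbb E\{X_k^2\}<\infty$ and $\mathbb E\{(\sum_{k\le N}X_k)^2\}=O(N)$, then $N^{-1}\sum_{k\le N}X_k\to0$ almost surely.*

**Proof.** Both $j^{-2}\sum_{k\le j^2}X_k$ and $j^{-2}\sum_{j^2<k\le(j+1)^2}|X_k|$ have mean square $O(j^{-2})$. This is summable, so both tend to zero almost surely. ∎

**Lemma 2.** *Let $F$ be spread out and satisfy (A3). Let $K(t,\tau)$, $t\ge0$, $\tau\in I$, be a measurable random field that is independent of the sampling instants and satisfies $\sup_{t,\tau}\mathbb E\{K(t,\tau)^2\}\le c^2$. Then*
$$D_N=\sum_{k=1}^N\varpi(\tau_k)K(t_k,\tau_k)-\lambda\int_0^{T_N}\!\!\int_IK(t,\tau)\,\mathrm d\tau\,\mathrm dt$$
*satisfies $\mathbb E\{D_N^2\}\le Cc^2N$, where $C$ depends only on $F$, $J$, $I$ and $\varpi$. Moreover, $D_N/N\to0$ almost surely.*

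**Proof.** Put $g(t)=\int_IK(t,\tau)\,\mathrm d\tau$, and let $\mathcal F_k$ be generated by $K$ and $h_1,\dots,h_{k-1}$. By (3), the variable $\varpi(\tau_k)K(t_k,\tau_k)-g(t_k)$ has zero mean given $\mathcal F_k$. It is also $\mathcal F_{k+J}$-measurable. Two such variables are therefore orthogonal when their indices differ by at least $J$, and the sum of the first $N$ has mean square $O(c^2N)$.

It remains to compare $\sum_kg(t_k)$ with $\lambda\int g$. Let $U=\sum_{j\ge0}F^{*j}$. We use Stone's decomposition ([17]; see also [1, Chapter VII]): if $F$ is spread out and has an exponential moment, then $U$ is the sum of a finite measure and a measure with a bounded density that converges exponentially fast to $\lambda$. Hence the signed measure $U_0(\mathrm ds)=U(\mathrm ds)-\lambda\,\mathrm ds$ on $[0,\infty)$ has finite total variation.

Define $V(t)=\int g(t+s)\,U_0(\mathrm ds)$. By Minkowski's inequality, $\sup_t\mathbb E\{V(t)^2\}\le Cc^2$. The identity $U=\delta_0+U*F$ gives
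$$U_0-U_0*F=\delta_0-\lambda\,\mathbb P\{h_1>s\}\,\mathrm ds.$$
Integrating $g(t_k+\cdot)$ against both sides, we obtain
$$V(t_k)-\mathbb E\{V(t_{k+1})\mid\mathcal F_k\}=g(t_k)-\lambda\,\mathbb E\Big\{\int_{t_k}^{t_{k+1}}g\ \Big|\ \mathcal F_k\Big\}.$$
With $Y_k=V(t_{k+1})-\lambda\int_{t_k}^{t_{k+1}}g$, this becomes
$$g(t_k)-\lambda\int_{t_k}^{t_{k+1}}g=V(t_k)-V(t_{k+1})+Y_k-\mathbb E\{Y_k\mid\mathcal F_k\}.$$
Independence and $\mathbb E\{h_1^2\}<\infty$ give $\mathbb E\{Y_k^2\}\le Cc^2$. On summing over $k$, the terms in $V$ telescope, and the remaining terms are orthogonal martingale differences. This proves the mean-square bound. Finally, the increments of $D_N$ have bounded mean square, so Lemma 1 applies. ∎

**Lemma 3.** *Assume (A1) and (A2), and let $G_u=1$ and $G_x=G^*$. For $a,z\in\{u,x\}$ and bounded measurable $f$, almost surely,*
$$\frac1T\int_0^T\!\!\int_Ia(t+\tau)z(t)f(\tau)\,\mathrm d\tau\,\mathrm dt\to\int_IR_{az}(\tau)f(\tau)\,\mathrm d\tau,$$
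*where*
$$R_{az}(\tau)=\int G_a(i\omega)G_z(-i\omega)e^{i\omega\tau}\mu(\mathrm d\omega)=R_{za}(-\tau).$$

**Proof.** Extend $u$ by zero to negative times. By (A2), $C_u=\sup_{T\ge1}T^{-1}\int_0^Tu^2$ is almost surely finite. The averages
$$R_T(\alpha,\beta)=\frac1T\int_0^Tu(t-\alpha)u(t-\beta)\,\mathrm dt$$
are bounded in modulus by $C_u(1+|\alpha|+|\beta|)$ for $T\ge1$. For each fixed $(\alpha,\beta)$, they converge almost surely to $R(\alpha-\beta)$.

The free response is square integrable, so its contribution vanishes by the Cauchy–Schwarz inequality. Without it, the average in the statement is the integral of $R_T$ against a fixed finite measure with exponentially decaying tails, formed from $f$ and the impulse responses of $G_a$ and $G_z$. Fubini's theorem and dominated convergence give the limit. Inserting the spectral representation of $R$ gives the formula. ∎

**Lemma 4.** *Assume (A1), (A2) and (A5).*

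1. *The set $\mathcal Z$ has no accumulation point in the open left half-plane.*
2. *Suppose that no zero of $A^*$ lies in $\mathcal Z$. Let $\rho$ be a tempered distribution with $A^*(p)\rho=R$, and let $\Delta\ne0$ be a real polynomial of degree at most $n+m$. Then $\Delta(p)\rho=0$ on $I_\pm$ if and only if $q<\infty$ and $A^*\Lambda$ divides $\Delta$.*

**Proof.** *Statement 1.* We may assume that $q<\infty$ and $W\ne0$. Since $R$ is even and $I_\pm$ is symmetric, $\Lambda(-s)=\pm\Lambda(s)$. Thus $W$ is even or odd.

If $\chi W$ were zero, then $W$ would vanish on a neighbourhood of $(-\infty,0]$, and by parity it would vanish everywhere. Hence $\chi W$ is a non-zero tempered distribution whose support is bounded above. Its Laplace transform $\widehat W$ is analytic for $\operatorname{Re}s<0$ and is not identically zero. Its zeros are therefore isolated.

*Statement 2.* If $\Delta=PA^*\Lambda$ for a polynomial $P$, then $\Delta(p)\rho=P(p)W$, which vanishes on $I_\pm$.

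Conversely, suppose that $\Delta(p)\rho=0$ on $I_\pm$. Applying $A^*(p)$ gives $\Delta(p)R=0$ on $I_\pm$. Hence $q\le n+m$, and $\Delta=\Lambda\Delta_1$ for some polynomial $\Delta_1$. The distribution $W$ is the Fourier transform of $\Lambda(i\omega)\mu(\mathrm d\omega)$. By (A5), $\Lambda(i\omega)$ cannot vanish on the whole support of $\mu$, so $W\ne0$ and $\mathcal Z$ is given by (7).

Put $\rho_1=\Lambda(p)\rho$. On $I$ we have
$$\Delta_1(p)\rho_1=0,\qquad A^*(p)\rho_1=W=0.$$
Let $A_1=\gcd(A^*,\Delta_1)$, and write $A^*=A_1A_2$. By Bézout's identity, the tempered distribution $\rho_2=A_1(p)\rho_1$ vanishes on $I$. On the whole line it satisfies $A_2(p)\rho_2=W$.

The derivatives of $\chi$ are supported in $I$, where $\rho_2$ vanishes. Therefore
$$A_2(p)(\chi\rho_2)=\chi W.$$
Taking Laplace transforms for $\operatorname{Re}s<0$ yields
$$\widehat W(s)=A_2(s)\,\langle\rho_2,\chi(\tau)e^{-s\tau}\rangle.$$
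Any zero of $A_2$ is a zero of $A^*$, and so has negative real part. By the last identity it would lie in $\mathcal Z$, contrary to the hypothesis. Thus $A_2$ is constant, which means that $A^*$ divides $\Delta_1$. ∎

**Lemma 5.** *Let $\nu$ be a locally finite measure on $(0,\infty)$ that is singular with respect to Lebesgue measure. Let $\boldsymbol\Pi(s)=\sum_j\boldsymbol\Pi_js^j$ be a real matrix polynomial, and let $\mathcal V=\operatorname{span}\{\boldsymbol\Pi_j\}$. Then $\{\boldsymbol\Pi(p)\phi:\phi\in C_c^\infty(0,\infty)\}$ is dense in $L^2(\nu;\mathcal V)$.*

**Proof.** Let $\mathbf Y\in L^2(\nu;\mathcal V)$ be orthogonal to this subspace. The signed measures $\nu_j=\operatorname{tr}(\mathbf Y^\top\boldsymbol\Pi_j)\,\nu$ are locally finite and singular. Orthogonality means that
$$\sum_j(-p)^j\nu_j=0\quad\text{on }(0,\infty).$$
Suppose that some $\nu_j$ is non-zero, and let $l$ be the largest such index. Then $l\ge1$. Integrate the identity $l$ times on an open interval with compact closure in $(0,\infty)$. This expresses $\nu_l$ as a polynomial plus a linear combination of primitives, of order at least one, of $\nu_0,\dots,\nu_{l-1}$. All these terms are bounded functions.

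Thus $\nu_l$ is both absolutely continuous and singular, so it is zero, which is a contradiction. It follows that $\mathbf Y(\tau)$ is orthogonal to every $\boldsymbol\Pi_j$ for $\nu$-almost every $\tau$. Since $\mathbf Y$ takes its values in $\mathcal V$, we conclude that $\mathbf Y=\mathbf 0$. ∎
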